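# Polynomially many cutting planes can beat the Lasserre hierarchy by any constant factor on the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutting planes and semidefinite programming are the two main sources of upper bounds for the stable set problem. Cuts of fixed Chvátal rank are known to be matched, within any factor $1+\varepsilon$, by a constant level of the Lasserre hierarchy. We show that nothing similar holds when the number of cuts is bounded instead of their rank. For every constant $\rho>1$ there are $\delta>0$ and infinitely many graphs, on $n$ vertices, for which $O(n^8)$ Chvátal–Gomory cuts added to the edge formulation give a bound $\rho$ times smaller than that of level $n^\delta$. The lower bound for the hierarchy survives the addition of a cutoff constraint on the objective. When both methods may use this constraint, polynomially many lift-and-project cuts already achieve a factor arbitrarily close to $8/7$. The results concern the existence of the cuts, not their separation. The proof builds a contradictory system that low-degree sums of squares regard as satisfied up to an exponentially small error, and turns this error into a constant gap.

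**Keywords** Stable set problem · Cutting planes · Lift-and-project · Lasserre hierarchy · Proof complexity

**Mathematics Subject Classification** 90C10 · 90C22 · 90C57 · 03F20

## 1 Introduction

A *stable set* of a graph $G=(V,E)$ is a set of pairwise nonadjacent vertices, and the stable set problem (SSP) asks for the largest size $\alpha(G)$ of such a set. Write $x(U)=\sum_{i\in U}x_i$. Then $\alpha(G)$ is the maximum of $x(V)$ over the integer points of the edge relaxation

$$\mathrm{FRAC}(G)=\{x\in[0,1]^V:\ x_i+x_j\le 1\ \ (\{i,j\}\in E)\}.$$

There are two established ways to improve this weak relaxation. One stays with linear programming (LP) and adds cutting planes. The other passes to semidefinite programming (SDP), starting from the theta bound of Lovász [19] and continuing with the hierarchies of Lovász and Schrijver [20] and Lasserre [17].

Giandomenico, Letchford, Rossi and Smriglio [10] found that LP can compete. They applied the operator $M(K,K)$ of [20] to the clique relaxation and often obtained bounds below theta. Giandomenico, Rossi and Smriglio [11] then turned this relaxation into cutting planes in the original space. A moderate number of their cuts beat theta on several benchmark graphs and on all their very sparse random graphs. These experiments raise a general question: how much better than SDP can a moderate number of cuts be?

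The known theory suggests that the advantage is small. The cuts of [11] are implied by the second level of the Lasserre hierarchy. Mastrolilli [21] proved that, on packing problems, a constant level approximates any fixed number of rounds of Chvátal–Gomory cuts within $1+\varepsilon$. There are cuts that escape many levels, but in the packing examples known to us the resulting improvement of the bound tends to zero as the level grows. One may therefore expect that a level polylogarithmic in the number of cuts always gives nearly the same bound.

We prove that this is false. There are graphs on which polynomially many Chvátal–Gomory cuts beat polynomially many levels of the Lasserre hierarchy by any prescribed constant factor. On the basic graphs of the family, where the factor tends to $8/7$, two further statements hold. The simplest lift-and-project cuts suffice, provided that the formulation contains a cutoff constraint on the objective. Moreover, branching on variables with Lasserre bounds at the nodes needs $2^{n^{\Omega(1)}}$ subproblems to reach the same bound. Unlike the cuts of [11], ours are derived from earlier cuts along long chains.

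Section 2 reviews the relaxations and states the main theorem. Section 3 constructs the contradictory system, and Sect. 4 encodes it in a graph. The cutting planes are derived in Sect. 5 and the Lasserre relaxation is analysed in Sect. 6. Section 7 lists the questions left open.

## 2 Survey of relaxations and main result

### 2.1 Semidefinite relaxations

For $\ell\ge1$, consider vectors $y=(y_T)$ indexed by the sets $T\subseteq V$ with $|T|\le2\ell+1$. Define two matrices, indexed by the sets $I,J$ of size at most $\ell$:

$$Y(y)=\big(y_{I\cup J}\big),\qquad S(y)=\Big(\sum_{i\in V}y_{I\cup J\cup\{i\}}\Big).$$

Level $\ell$ of the Lasserre hierarchy consists of the constraints

$$y_\emptyset=1,\qquad y_T=0\ \ (T\text{ not stable}),\qquad Y(y)\succeq0. \tag{1}$$

Its bound $\mathrm{las}_\ell(G)$ is the maximum of $\sum_i y_{\{i\}}$ subject to (1). Level 1 gives the theta bound, and higher levels dominate the Sherali–Adams and $N_+$ hierarchies; see Laurent [18].

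Level 2 dominates the relaxation of [10,11]. Indeed, the factors $x_i$ and $1-x(C)$, for a clique $C$, equal their squares modulo $x_i^2=x_i$ and $x_ix_j=0$ $(\{i,j\}\in E)$. The same is then true of a product of two such factors.

The hierarchy can be strengthened by including the *cutoff constraint* $x(V)\ge\beta$ in the formulation before lifting. This adds the condition

$$S(y)\succeq\beta\,Y(y). \tag{2}$$

We say that level $\ell$ *does not refute* $\beta$ if (1) and (2) have a common solution. In that case $\mathrm{las}_\ell(G)\ge\beta$.

### 2.2 Cutting planes

Let $R\subseteq[0,1]^V$ be a polytope. We use two kinds of cuts.

- A *Chvátal–Gomory (CG) cut* [4] is an inequality $c^Tx\le d$ with integer data such that $c^Tx<d+1$ on $R$.
- A *lift-and-project cut* [1] is an inequality valid on both $R\cap\{x_i=0\}$ and $R\cap\{x_i=1\}$, for some $i$. Such a cut is in particular valid for the projection of $M(R,R)$.

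Cuts are added one at a time, each to the polytope left by the previous ones. A sequence of cuts *derives* an inequality if the final polytope satisfies it. A cut for $R$ is also a cut for every polytope contained in $R$.

### 2.3 SDP versus cutting planes

Singh and Talwar [26] showed that CG cuts can beat many Sherali–Adams levels by a constant factor on hypergraph matching. However, the theta bound has the same approximation guarantee on that problem [3]. Mastrolilli's theorem [21] gives a general comparison for all packing problems and all fixed ranks. Eisenbrand, Fiorini, Rohwedder and Wei [8] recently obtained his approximation with an LP of polynomial size.

In the other direction, Grigoriev [13] proved that linearly many levels are needed for the odd set inequality of the matching polytope of $K_m$. This inequality is a single CG cut, but it improves the bound only by the factor $m/(m-1)$. Dadush and Tiwari [6] gave cutting plane refutations of quasi-polynomial length for the Tseitin equations, which are also hard for the hierarchy. These refutations certify that one equation fails, not that a constant fraction fails. For covering problems large ratios are known [16], but there a single cut can have a large relative effect.

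Let $G^k$ be the $k$-th lexicographic power of $G$. Its vertex set is $V^k$, and two vertices are adjacent if, in the first coordinate where they differ, they are adjacent in $G$.

**Theorem 1** *For every sufficiently large $\ell$ there is a graph $G_\ell$ with $N=O(\ell^{70})$ vertices, partitioned into $q\ge\ell$ cliques, with the following properties.*

*(a) For every $k\ge1$, the bound $x(V^k)\le(7q/8)^k$ can be derived from $\mathrm{FRAC}(G_\ell^k)$ with $O(n^8)$ CG cuts, where $n=N^k$.*

*(b) For every $k\ge1$, level $\ell$ of the Lasserre hierarchy for $G_\ell^k$ does not refute $((1-1/\ell)q)^k$.*

*(c) The polytope $\mathrm{FRAC}(G_\ell)\cap\{x(V)\ge7q/8\}$ can be made empty with $O(N^5)$ lift-and-project cuts.*

*(d) Every branch-and-bound tree that branches on variables, uses relaxation (1) at its nodes, and proves $\alpha(G_\ell)\le7q/8$ has at least $\frac12(10/9)^\ell$ leaves.*

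*All implicit constants are absolute.*

The clique inequalities alone give the bound $q^k$ for $G_\ell^k$. Thus, for fixed $k$, level $\ell$ gains almost nothing over the clique relaxation.

**Corollary 1** *For every $\rho>1$ there are $\delta>0$ and infinitely many graphs, on $n$ vertices, for which $O(n^8)$ CG cuts give a bound at least $\rho$ times smaller than that of level $\lfloor n^\delta\rfloor$. For every fixed $\varepsilon\in(0,1)$, the same holds with ratio $2^{\Omega(\log^{1-\varepsilon}n)}$ and level $2^{\Omega(\log^\varepsilon n)}$.*

*Proof* For $\ell\ge16$, the ratio of the bounds in (b) and (a) is at least $(15/14)^k$. Also $\log n=\Theta(k\log\ell)$. Take $k$ constant for the first statement and $k=\lceil(\log\ell)^{1/\varepsilon-1}\rceil$ for the second. □

## 3 A pointer system

Fix positive integers $D$ and $\tau$, and put $h=2D+1$ and $W=36D^2+1$. Consider the following layered digraph. Its first layer is a single node $s$. Then come $\tau$ *stages*, each made of $h+1$ layers of $W$ nodes, numbered $0,\dots,h$. The last layer is a single node $t$. All arcs from each layer to the next are present. We write $\mathrm{succ}(v)$ for the layer that follows $v$, with $\mathrm{succ}(t)=\emptyset$.

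A *configuration* $z$ gives each node $v$ a pointer $z_v\in\mathrm{succ}(v)\cup\{0\}$. The node is *active* if $z_v\in\mathrm{succ}(v)$. The *arc variable* $e_{vw}$ is the indicator of $z_v=w$. A *defect* is one of the following events:

- $s$ is not active;
- for a given arc $vw$, we have $z_v=w$ and $w$ is not active.

Following the pointers from $s$ shows that every configuration has a defect. Nevertheless, the following holds.

**Theorem 2** *There is a signed measure on the configurations whose integral $L_0$ satisfies:*

*(i) $L_0(1)=1$;*

*(ii) $L_0(g^2)\ge0$ for every polynomial $g$ of degree at most $D$ in the arc variables;*

*(iii) the value of $L_0$ on the indicator of each defect is at most $2^{-\tau}$.*

This system is a form of the Sink-of-DAG principle. Göös et al. [12] proved that its low-degree Sherali–Adams refutations need exponentially large coefficients. From their work we take the use of stages, of several paths merged at the end of a stage, and of the approximate degree of OR. Positivity on squares needs a different argument. The idea of hiding negative mass behind rare events also occurs in Potechin's work on the ordering principle [22].

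### 3.1 One stage

The first lemma is a variant of Špalek's dual polynomial for OR [27]. Write $\psi^-(m)=\max\{0,-\psi(m)\}$.

**Lemma 1** *There is $\psi:\{1,\dots,W\}\to\mathbb R$ such that $\sum_m\psi(m)P(m)=P(0)$ for all polynomials $P$ of degree at most $2D$, and $\eta:=\sum_m\psi^-(m)\le1/2$.*

*Proof* Put $\Delta=2D$ and interpolate at the points $m_i=1+9i^2$, for $0\le i\le\Delta$. That is, let $\psi(m_i)=\prod_{j\ne i}m_j/(m_j-m_i)$, and let $\psi=0$ elsewhere. Then $\psi(m_0)>0$. For $i\ge1$,

$$|\psi(m_i)|\le\frac1{9i^2}\prod_{j\ge1}\Big(1+\frac1{9j^2}\Big)\prod_{1\le j\le\Delta,\ j\ne i}\frac{j^2}{|i^2-j^2|}.$$

The last product equals $2(\Delta!)^2/((\Delta-i)!(\Delta+i)!)$, which is at most 2. Hence $\eta\le(\pi^2/27)\exp(\pi^2/54)<1/2$. □

For $1\le m\le W$, define a random system of $m$ disjoint paths through a stage. Choose independent uniform $m$-subsets $X_0,\dots,X_h$ of its layers. Point $X_{i-1}$ to $X_i$ by a uniform bijection, independently for each $i$. Finally choose a uniform *entry* in $X_0$. The *entry variable* $\iota_v$ indicates that $v$ is the entry.

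Let $\mathbb E_m$ be the corresponding expectation, and put

$$\Psi=\sum_m\psi(m)\,\mathbb E_m .$$

By Lemma 1, $\Psi(1)=1$.

**Lemma 2** *Let $g$ be a monomial of degree at most $2D$ in the entry variables and the variables of the arcs inside the stage. Then $\Psi(g)=0$ in each of the following cases:*

*(i) $g$ contains an arc entering layer $h$;*

*(ii) $g$ is not constant and contains no entry variable.*

*Proof* If $g$ prescribes two different entries, or two different arcs with the same head or the same tail, then it vanishes on all outcomes. Suppose it does not.

Let $u_i$ be the number of nodes of layer $i$ mentioned in $g$. For $i\ge1$, let $a_i$ be the number of its arcs entering layer $i$. Let $a_0\in\{0,1\}$ be the number of its entry variables. Then $a_i\le u_i\le a_i+a_{i+1}$, where $a_{h+1}=0$, and $a_i\le u_{i-1}$ for $i\ge1$.

Denote falling factorials by $(m)_u$. For $m\ge\max_i u_i$,

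$$\mathbb E_m(g)=\prod_{i=0}^h\frac{(m)_{u_i}}{(W)_{u_i}\,(m)_{a_i}}=\prod_{i=0}^h\frac1{(W)_{u_i}}\prod_{j=a_i}^{u_i-1}(m-j)=:P(m).$$

The polynomial $P$ has degree at most $\sum_{i\ge1}a_i\le2D$.

If $1\le m<\max_i u_i$, then $\mathbb E_m(g)=0$. The first index $i$ with $u_i>m$ satisfies $a_i\le m$, so $P(m)=0$ as well. Therefore $\Psi(g)=P(0)$ by Lemma 1.

It remains to find an index $i$ with $a_i=0<u_i$, since this gives $P(0)=0$. In case (ii), take the first $i$ with $u_i>0$. In case (i), some of $a_1,\dots,a_{h-1}$ vanish, because $h>2D$ and $a_h>0$. Take the last such index. Then $u_i\ge a_{i+1}>0$. □

### 3.2 Joining the stages

*Proof of Theorem 2* For $r=\tau+1,\tau,\dots,1$ we define a signed measure $\mu_r$. Its outcomes consist of an entry for stage $r$ and of the pointers of all nodes from stage $r$ onwards. We treat $t$ as stage $\tau+1$, and let $\mu_{\tau+1}$ be the unit mass with entry $t$. For $r\le\tau$, the measure $\mu_r$ is the sum of two parts.

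- *Stopping part.* With weight $\psi(m)$, draw $m$ paths and an entry in stage $r$. All other pointers, including those of the ends of the paths, are 0.
- *Continuing part.* With weight $\psi^-(m)$, draw $m$ paths and an entry in stage $r$, and take the product with $\mu_{r+1}$. The ends of all $m$ paths point to the entry of stage $r+1$. The nodes of stage $r$ outside the paths have pointer 0.

We also write $\mu_r$ for the integral. Let $\mathcal P_r$ be the space of polynomials of degree at most $D$ in the entry variables of stage $r$ and the variables of the arcs with tail in stage $r$ or later. We prove by downward induction that

$$\mu_r(g^2)\ge0\qquad(g\in\mathcal P_r), \tag{3}$$

$$\mu_r(g^2)\ge g(0)^2\qquad(g\in\mathcal P_r\text{ without entry variables}). \tag{4}$$

Both statements are trivial for $r=\tau+1$. Assume that they hold for $r+1$.

By (3), $\mu_{r+1}(g^2)^{1/2}$ is a seminorm on $\mathcal P_{r+1}$. By (4) and the Hahn–Banach theorem, there is a linear functional $\Lambda$ on $\mathcal P_{r+1}$ such that

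- $\Lambda(g)^2\le\mu_{r+1}(g^2)$ for all $g$;
- $\Lambda(g)=g(0)$ whenever $g$ has no entry variables.

Let $g\in\mathcal P_r$. Call the arcs from stage $r$ to stage $r+1$ *exit arcs*. Obtain $\bar g$ from $g$ by setting to zero the variables of the exit arcs and of all later arcs. Obtain $\hat g$ from $g$ by substituting, for each exit arc $vw$,

$$e_{vw}\ \mapsto\ \Big(\sum_u e_{uv}\Big)\iota_w .$$

The polynomial $\hat g$ has degree at most $D$ in the variables of stage $r$, and degree at most $D$ in the variables of $\mathcal P_{r+1}$. By the definition of $\mu_r$,

$$\mu_r(g^2)=\Psi(\bar g^2)+\sum_m\psi^-(m)\,\mathbb E_m\big(\mu_{r+1}(\hat g^2)\big). \tag{5}$$

Let $Q$ be the result of applying $\Lambda$ to $\hat g$, with the variables of stage $r$ regarded as coefficients. A monomial of $g$ without exit arcs contributes the same term to $Q$ and to $\bar g$. A monomial with an exit arc contributes nothing to $\bar g$, and it contributes to $Q$ only monomials that contain an arc entering layer $h$.

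Thus $Q^2-\bar g^2=(Q-\bar g)(Q+\bar g)$ is a combination of monomials covered by Lemma 2(i). It follows that $\Psi(\bar g^2)=\Psi(Q^2)$. Now (5) and the choice of $\Lambda$ give

$$\mu_r(g^2)\ge\sum_m\big(\psi(m)+\psi^-(m)\big)\,\mathbb E_m(Q^2)\ge0,$$

which is (3).

If $g$ has no entry variables, then $\Psi(\bar g^2)=g(0)^2$ by Lemma 2(ii). The second term of (5) is nonnegative, so (4) holds. This completes the induction.

Let $s$ point to the entry of stage 1, and put $L_0=\mu_1/\mu_1(1)$. The recursion $\mu_r(1)=1+\eta\,\mu_{r+1}(1)$ shows that $\mu_1(1)\ge1$. Hence (i) and (ii) hold.

For (iii), observe that defects occur in only two ways. The first is on an arc $vw$ entering layer $h$ of a stage $r$, when that stage stops. Such a defect has $\mu_1$-measure $\eta^{r-1}\Psi(e_{vw})$, which is zero by Lemma 2(i). The second is on an arc entering $t$, when all stages continue. These outcomes have nonnegative weights, of total $\eta^\tau\le2^{-\tau}$. □

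## 4 The graph $G_\ell$

A direct encoding of the pointer system would give almost no gap, since a stable set could omit the few vertices that describe a defect. We therefore spread every pointer over the whole graph, as in a smooth code [15]. No actual code is needed: the encoding only has to look consistent to the hierarchy. As in Razborov's hardness condensation [24], we replace variables by sums of shared new variables, arranged along an expander.

From now on $\ell$ is sufficiently large, and

$$D=48\ell+24,\qquad \tau=\ell^2 .$$

The pointer system has $n_0=\Theta(\ell^5)$ nodes. Choose a prime $p$ with $n_0<p\le2n_0$, and identify the nodes with distinct nonzero elements of $\mathbb F_p$. Every pointer is then an element of $\mathbb F_p$.

Let $A$ and $B$ be disjoint sets of $M=2n_0^4$ *cells* each. For every node $v$ we choose a bijection $\sigma_v:A\to B$. A *link* is a pair $(v,a)$ with $a\in A$. It *touches* the cells $a$ and $\sigma_v(a)$.

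**Lemma 3** *The bijections can be chosen so that any $m\le2D$ links touch at least $2m/3$ cells.*

*Proof* Choose the bijections independently and uniformly. If the statement fails, then some set of $u\le2D$ cells contains both cells of $m'=\lceil3u/2\rceil$ links. For a given $u$, this has probability at most

$$\binom{2M}{u}\binom{n_0u}{m'}\Big(\frac uM\Big)^{m'}\le\Big(\frac{2\mathrm eM}{u}\Big)^u\Big(\frac{2n_0u}{M}\Big)^{3u/2}\le\Big(16\sqrt{D/n_0}\Big)^u .$$

For large $\ell$, the sum over $u\ge1$ is less than 1. □

Fix such bijections. A *label* is a polynomial of degree at most 2 over $\mathbb F_p$. If the cells $a$ and $b=\sigma_v(a)$ carry labels $f_a$ and $f_b$, we read $f_a(v)+f_b(v)$ as the pointer of $v$.

We now define a conflict graph in the manner of [9]. For every ordered pair $(c,c')\in A^2\cup B^2$ there is a set of vertices $C(c,c')$, called a *site*. It has one vertex for each assignment of labels to the cells of $\{c,c'\}$. We write $f^i_c$ for the label that vertex $i$ gives to cell $c$. Two vertices are adjacent if they can be named $i,j$ so that one of the following holds.

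- **(E1)** They give different labels to a common cell.
- **(E2)** We have $i\in C(a,a')$ and $j\in C(b,b')$, and for some arc $vw$,
$$b=\sigma_v(a),\quad b'=\sigma_w(a'),\quad f^i_a(v)+f^j_b(v)=w,\quad f^i_{a'}(w)+f^j_{b'}(w)\notin\mathrm{succ}(w).$$
- **(E3)** We have $i\in C(a,a')$ and $j\in C(b,b')$, with
$$b=\sigma_s(a),\quad b'=\sigma_s(a'),\quad f^i_{a'}(s)+f^j_{b'}(s)\notin\mathrm{succ}(s).$$

This is the graph $G_\ell=(V,E)$. The edges (E2) and (E3) join vertices that together read a defect.

By (E1), the sites are cliques. Their number is $q=2M^2$, which is divisible by 8. The number of vertices satisfies $qp^3\le N\le qp^6=O(\ell^{70})$.

A site shares a cell with at most $4M$ sites. In (E2) and (E3), the site of either endpoint is determined by the site of the other and by a pair of nodes. Since $n_0^2\le M$,

$$\text{a vertex and its neighbours lie in at most }5M\text{ sites.} \tag{6}$$

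## 5 On the strength of cutting planes

We first give a derivation by disjunctions on cliques, in the spirit of Balas et al. [2]. We then translate it into the two kinds of cuts.

### 5.1 Disjunctions on two cliques

We use variables $\xi\in[0,1]^V$, which will later stand for scaled sums of 0–1 variables. The *cases* of a clique $U$ are the following faces of the cube:

- the face $\xi(U)=0$;
- for each $i\in U$, the face $Z_i$ on which all neighbours of $i$ have value zero.

On $Z_i$ we have $\xi(U)=\xi_i$. An inequality is a *two-clique cut* for a polytope $R$ if there are disjoint cliques $U,U'$, possibly empty, such that it is valid on $R\cap Z\cap Z'$ for every case $Z$ of $U$ and every case $Z'$ of $U'$.

**Theorem 3** *The polytope $\{\xi\in[0,1]^V:\xi(V)\ge7q/8\}$ can be made empty with at most $N^3$ two-clique cuts. Each has the form $c^T\xi\le d$, with $c\in\{0,\dots,N\}^V$ and $d$ a positive integer.*

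*Proof* First add $\xi(C)\le1$ for every site $C$. This is a two-clique cut with $U=C$ and $U'=\emptyset$. Define

$$d(c,c')=1-\xi(C(c,c')),\qquad r(c)=\frac1M\sum_{c'}d(c,c'),\qquad \gamma=\frac1M\sum_{c\in A\cup B}r(c),$$

where $c'$ ranges over the side containing $c$. These affine functions are now nonnegative. The cutoff constraint gives $\gamma=(q-\xi(V))/M^2\le1/4$.

A *witness* for a node $w$ is a pair of vertices $i\in C(a,a')$, $j\in C(b,b')$ such that $b'=\sigma_w(a')$ and $f^i_{a'}(w)+f^j_{b'}(w)\in\mathrm{succ}(w)$. Going backwards through the layers, we derive for every witness the inequality

$$\xi_i+\xi_j\le1+2r(a')+2r(b'). \tag{7}$$

The node $t$ has no witnesses. Let $(i_0,j_0)$ be a witness for a node $v$, and suppose that (7) has been derived for all witnesses of the nodes in $\mathrm{succ}(v)$. Let $a$ and $b=\sigma_v(a)$ be the second cells of the sites of $i_0$ and $j_0$. Put $w=f^{i_0}_a(v)+f^{j_0}_b(v)$, so that $w\in\mathrm{succ}(v)$.

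Take any $a'\in A$ and put $b'=\sigma_w(a')$. Let $U$ be the set of vertices of $C(a,a')$ that give $a$ the same label as $i_0$ does. Let $U'$ be the set of vertices of $C(b,b')$ that give $b$ the same label as $j_0$ does. Then

$$\xi(U)+\xi(U')\le1+2r(a')+2r(b') \tag{8}$$

is a two-clique cut for $U,U'$, as the following cases show.

- If $\xi(U)=0$ or $\xi(U')=0$, the left side is at most 1.
- On $Z_i\cap Z_j$ with $i,j$ adjacent, the left side is 0.
- On $Z_i\cap Z_j$ with $i,j$ nonadjacent, (E2) shows that $(i,j)$ is a witness for $w$. Hence (7) applies.

Add (8) for all $a'\in A$. We claim that the required inequality

$$\xi_{i_0}+\xi_{j_0}\le1+2r(a)+2r(b)$$

is now a two-clique cut for $\{i_0\},\{j_0\}$. It clearly holds if $\xi_{i_0}=0$ or $\xi_{j_0}=0$. On $Z_{i_0}\cap Z_{j_0}$, the vertices of $C(a,a')\setminus U$ and $C(b,b')\setminus U'$ have value zero by (E1). So (8) becomes

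$$1-d(a,a')-d(b,b')\le2r(a')+2r(b'). \tag{9}$$

Since $\sigma_w$ is a bijection, averaging over $a'$ gives $1-r(a)-r(b)\le2\gamma\le1/2$. Therefore $1+2r(a)+2r(b)\ge2$, which proves the claim. Note that the inequality obtained has exactly the form (7): nothing is lost from one layer to the next.

Finally, take $(a,a')\in A^2$, and put $b=\sigma_s(a)$ and $b'=\sigma_s(a')$. By (E3), every nonadjacent pair in $C(a,a')\times C(b,b')$ is a witness for $s$. The argument used for (8), applied to these two whole sites, shows that (9) is a two-clique cut. Add it for all $(a,a')$. The average of these inequalities is $1-\gamma\le2\gamma$, which contradicts $\gamma\le1/4$.

We have used at most $q+n_0N^2(M+1)+M^2\le N^3$ cuts. After multiplication by $M$, each of (7)–(9) has right-hand side $5M$ and integer coefficients between 0 and $M+2\le N$. □

### 5.2 Lifting

The next lemma collects known arguments. Part (i) is the lifting of cuts from a face used by Cook, Coullard and Turán [5]. The descent in unit steps in (ii) is as in Hirsch and Kojevnikov [14], and (iii) follows Dash [7].

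**Lemma 4** *Let $R\subseteq[0,1]^n$ be a polytope.*

*(i) Let $c^Tx\le d$ be valid for $R$, with integer data. If $\kappa$ CG cuts make $R\cap\{c^Tx=d\}$ empty, then $c^Tx\le d-1$ can be derived from $R$ with $\kappa+1$ CG cuts.*

*Suppose next that an inequality $c^Tx\le d$ is valid on the face of $R$ at each leaf of a variable branching tree with $m$ leaves.*

*(ii) If the data are integer and $c^Tx\le d+\Delta$ on $R$, for an integer $\Delta\ge0$, then the inequality can be derived with at most $\Delta m$ CG cuts.*

*(iii) It can be derived with at most $m-1$ lift-and-project cuts.*

*Proof* (i) Let $\pi^Tx\le\pi_0$ be a CG cut for the face. For a large integer $\lambda$, every vertex of $R$ satisfies $\pi^Tx+\lambda(c^Tx-d)<\pi_0+1$. Hence $(\pi+\lambda c)^Tx\le\pi_0+\lambda d$ is a CG cut for $R$, and it has the same effect on the face. Lift the $\kappa$ cuts in turn. Afterwards $c^Tx<d$ holds on the polytope, and one more cut completes the derivation.

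(ii) We first show that a polytope whose faces at all $m$ leaves are empty can itself be made empty with $m-1$ CG cuts. Suppose that the root branches on $x_i$. By induction and (i), the subtree for $x_i=1$ yields a derivation of $x_i\le0$ with as many cuts as it has leaves. Then apply induction to the subtree for $x_i=0$.

This observation applies to each section $R\cap\{c^Tx=d+j\}$ with $j\ge1$. Use (i) for $j=\Delta,\dots,1$.

(iii) For a node $u$ of the tree, let $\theta_u(x)$ be the sum of $x_i$ over the variables fixed to 0 and of $1-x_i$ over those fixed to 1. Checking the vertices of $R$ shows that, for large $\lambda$, the inequality $c^Tx\le d+\lambda\theta_u(x)$ is valid for $R$ at every leaf $u$.

If $u$ branches on $x_i$, its inequality coincides with that of one child on $x_i=0$, and with that of the other on $x_i=1$. It is therefore a lift-and-project cut once those two hold. At the root we obtain $c^Tx\le d$. □

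*Proof of Theorem 1(c)* Consider a two-clique cut for $U,U'$, with $\xi=x$. Branch on the variables of $U$ in turn until one equals 1 or all equal 0, and then do the same for $U'$. By the edge inequalities, $x_i=1$ implies $x\in Z_i$. So the cut is valid at each of the at most $(N+1)^2$ leaves. Theorem 3 and Lemma 4(iii) give a total of $O(N^5)$ cuts. □

*Proof of Theorem 1(a)* We use induction on $k$, with $G_\ell^0$ a single vertex. The graph $G_\ell^k$ consists of copies $H_i$ $(i\in V)$ of $G_\ell^{k-1}$. The copies $H_i$ and $H_j$ are completely joined when $\{i,j\}\in E$.

First derive $x(H_i)\le\beta$ for every $i$, where $\beta=(7q/8)^{k-1}$ is an integer. Put $\xi_i=x(H_i)/\beta$, so that $\xi\in[0,1]^V$.

Consider a section $x(V^k)=d$ of the current polytope, where $d$ is an integer with $7q\beta/8<d\le n$. On this section $\xi(V)\ge7q/8$. We derive on it the cuts of Theorem 3, in order.

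After multiplication by $\beta$, such a cut has integer data in $x$, and it is violated by at most $Nn\le n^2$ on the cube. Let $U,U'$ be its cliques. Branch as in the proof of (c), first on the variables of $\bigcup_{i\in U}H_i$ and then on those of $\bigcup_{i\in U'}H_i$. If a variable of $H_i$ equals 1, the edge inequalities force $\xi\in Z_i$. Hence the cut is valid at all leaves. By Lemma 4(ii), it costs at most $n^2(n+1)^2$ CG cuts.

The section is therefore made empty with $O(n^7)$ cuts. Apply Lemma 4(i) for $d=n,n-1,\dots,7q\beta/8+1$. This derives $x(V^k)\le(7q/8)^k$ with $O(n^8)$ further cuts.

The total number $\kappa_k$ of cuts satisfies $\kappa_0=0$ and $\kappa_k\le N\kappa_{k-1}+O(N^{8k})$. Thus $\kappa_k=O(n^8)$. □

## 6 On the weakness of the Lasserre relaxation

### 6.1 An approximate solution

Let $\mathcal F$ be the vector space of all assignments $f=(f_c)$ of labels to the cells. We identify the variable $x_i$ with the 0–1 function on $\mathcal F$ which indicates that $f$ agrees with vertex $i$. Every polynomial in $x$ thus becomes a function on $\mathcal F$. As functions, $x_i^2=x_i$, and $x(C)=1$ for every site $C$.

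The next proof is the argument of Grigoriev [13] and Schoenebeck [25] for linear equations. Here the right-hand sides of the equations are governed by $L_0$.

**Lemma 5** *There is a linear functional $L$ on the real functions on $\mathcal F$ such that $L(1)=1$, $L(g^2)\ge0$ for all polynomials $g$ of degree at most $2\ell+1$ in $x$, and $L(x_ix_j)\le2^{-\tau}$ for all $\{i,j\}\in E$.*

*Proof* Let $\lambda$ be a vector over $\mathbb F_p$ indexed by the links, and let $|\lambda|$ be the size of its support. Put

$$\varphi_\lambda(f)=\sum_{(v,a)}\lambda_{v,a}\big(f_a(v)+f_{\sigma_v(a)}(v)\big),\qquad \pi_\lambda(z)=\sum_{(v,a)}\lambda_{v,a}\,z_v .$$

The *width* of a linear form on $\mathcal F$ is the number of cells on which it depends. We claim that

$$|\lambda|\le2D\quad\Longrightarrow\quad\mathrm{width}(\varphi_\lambda)\ge|\lambda|/6. \tag{10}$$

By Lemma 3, the support of $\lambda$ touches at least $2|\lambda|/3$ cells. At most $|\lambda|/2$ cells are touched by four or more of its links. So at least $|\lambda|/6$ cells are touched by one, two or three of them. The links at a cell belong to distinct nodes, and evaluations at up to three distinct points are linearly independent on the labels. Hence $\varphi_\lambda$ depends on each of these cells, which proves (10).

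Call a linear form $\varphi$ *explained* if $\varphi=\varphi_\lambda$ with $|\lambda|\le D$. By (10), such a $\lambda$ is unique. Let $\zeta$ be a primitive complex $p$-th root of unity. The characters $\zeta^\varphi$ form a basis of the complex functions on $\mathcal F$. Define

$$L(\zeta^\varphi)=\begin{cases}L_0(\zeta^{\pi_\lambda})&\text{if }\varphi=\varphi_\lambda\text{ with }|\lambda|\le D,\\ 0&\text{if }\varphi\text{ is not explained.}\end{cases}$$

This functional commutes with complex conjugation, so it is real on real functions. Also $L(1)=1$.

A polynomial $g$ of degree at most $2\ell+1$ is a combination $\sum g_\varphi\zeta^\varphi$ over forms of width at most $4\ell+2=D/12$. Call two such forms equivalent if their difference is explained. By (10),

$$|\lambda|\le2D\ \text{ and }\ \mathrm{width}(\varphi_\lambda)\le D/6\quad\Longrightarrow\quad|\lambda|\le D. \tag{11}$$

It follows that this relation is transitive, and hence an equivalence relation.

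Fix a form $\varphi^0$ in each class. For $\varphi$ in that class, let $\lambda(\varphi)$ be the vector that explains $\varphi-\varphi^0$. By (11), the difference of two forms $\varphi,\varphi'$ in the class is explained by $\lambda(\varphi)-\lambda(\varphi')$. Therefore

$$L(g^2)=L(|g|^2)=\sum_{\text{classes }\mathcal C}L_0\Big(\Big|\sum_{\varphi\in\mathcal C}g_\varphi\,\zeta^{\pi_{\lambda(\varphi)}}\Big|^2\Big).$$

Each function $\zeta^{\pi_{\lambda(\varphi)}}$ depends on at most $D$ pointers. On configurations it is therefore a complex polynomial of degree at most $D$ in the arc variables. Theorem 2(ii), applied to real and imaginary parts, gives $L(g^2)\ge0$.

For an edge of type (E1), we have $x_ix_j=0$. For an edge of type (E2), let $\chi(z_v,z_w)$ be the indicator of the defect on the arc $vw$, regarded as a function on $\mathbb F_p^2$. Put

$$\chi^*(f)=\chi\big(f_a(v)+f_b(v),\ f_{a'}(w)+f_{b'}(w)\big).$$

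Expanding $\chi$ in characters shows that $L(\chi^*)=L_0(\chi)\le2^{-\tau}$.

The function $\chi^*-x_ix_j$ takes the values 0 and 1, so it equals its square. It depends on at most four cells, so the positivity argument above applies to it. Hence $L(x_ix_j)\le L(\chi^*)$. Edges of type (E3) are treated in the same way, with the single link $(s,a')$. □

### 6.2 An exact solution

It remains to remove the error on the edges. As in [23], we first make the solution strictly feasible. The cutoff constraint must be preserved in this step, and (6) makes that possible. Write $x_I=\prod_{i\in I}x_i$.

**Theorem 4** *Level $\ell$ of the Lasserre hierarchy for $G_\ell$ does not refute $\beta=(1-1/\ell)q$.*

*Proof* Consider the pairs $(T,T')$ in which $T$ is stable, $|T|\le\ell$ and $T'\subseteq T$. There are at most $(2N+1)^\ell$ such pairs. For a polynomial $g$, obtain $g^{T,T'}$ by setting the variables of $T'$ to 1, and those of $T\setminus T'$ and of all neighbours of $T$ to 0.

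Let $L'(g)$ be the average of $L(g^{T,T'})$ over all pairs. Define

$$y_U=\begin{cases}L'(x_U)&\text{if }U\text{ is stable,}\\ 0&\text{otherwise.}\end{cases}$$

Then $y_\emptyset=1$. The rows of $Y(y)$ and $S(y)$ indexed by sets that are not stable vanish. It therefore suffices to test the two semidefinite conditions on the coefficient vector of a polynomial

$$g=\sum_{I\text{ stable},\ |I|\le\ell}g_Ix_I,\qquad\max_I|g_I|=1 .$$

*Step 1: strict positivity.* Choose $T$ maximizing $|g_T|(4N)^{|T|}$. Then $|g_T|\ge(4N)^{-\ell}$, and

$$\sum_{I\supsetneq T}|g_I|\le|g_T|\sum_{j\ge1}N^j(4N)^{-j}=|g_T|/3 .$$

A stable set containing $T$ contains no neighbour of $T$. Inclusion and exclusion therefore give

$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g^{T,T'}=g_T+\sum_{I\supsetneq T}g_Ix_{I\setminus T}.$$

In the seminorm $\|g\|=L(g^2)^{1/2}$, we have $\|1\|=1$ and $\|x_I\|\le1$. So the right side has seminorm at least $\frac23|g_T|$. Hence $\|g^{T,T'}\|\ge\frac23(8N)^{-\ell}$ for some $T'$, and

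$$L'(g^2)\ge\tfrac49(8N)^{-3\ell}. \tag{12}$$

*Step 2: the cutoff constraint.* By (6), each substitution leaves at least $q-5\ell M\ge\beta+1$ sites untouched. Each untouched site contributes 1 to $x(V)$. Thus, as a function on $\mathcal F$, the polynomial $(x(V)-\beta-1)^{T,T'}$ equals a nonnegative constant plus a sum of variables.

For every polynomial $g'$ of degree at most $\ell$, we have $L(x_ig'^2)=L((x_ig')^2)\ge0$. Consequently

$$L'\big((x(V)-\beta)g^2\big)\ge L'(g^2). \tag{13}$$

*Step 3: removing the error.* Let $U$ contain an edge $\{i,j\}$, with $|U|\le2\ell+1$. If a substitution sets $x_i$ or $x_j$ to 1, it sets the other to 0. So it sends $x_U$ either to zero or to a monomial $x_{U'}$ with $i,j\in U'$.

Both $x_{U'}$ and $x_ix_j-x_{U'}$ equal their squares. By Lemma 5, $0\le L(x_{U'})\le2^{-\tau}$. Hence $0\le L'(x_U)\le2^{-\tau}$.

Replacing the values $L'(x_U)$ by $y_U$ therefore changes each entry of $Y$ and of $S-\beta Y$ by at most $2N\,2^{-\tau}$. Since $\tau=\ell^2$ and $N=O(\ell^{70})$, we have $2^{-\tau}\le(8N)^{-6\ell}$ for large $\ell$. The value of either quadratic form at $g$ thus changes by at most

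$$2N(N+1)^{2\ell}\,2^{-\tau}\le\tfrac14(8N)^{-3\ell}.$$

By (12) and (13), both values remain positive. □

*Proof of Theorem 1(b)* Let $y$ and $\beta$ be as in Theorem 4. For $T\subseteq V^k$, let $T_1,\dots,T_k$ be its coordinate projections, and put $y^*_T=\prod_j y_{T_j}$. If $T$ is not stable, then some $T_j$ is not stable, and so $y^*_T=0$.

The $(I,J)$ entry of $Y(y^*)$ is the entry of $Y(y)^{\otimes k}$ in row $(I_1,\dots,I_k)$ and column $(J_1,\dots,J_k)$. The same relation holds between $S(y^*)$ and $S(y)^{\otimes k}$.

From $S(y)\succeq\beta Y(y)\succeq0$ we obtain $S(y)^{\otimes k}\succeq\beta^kY(y)^{\otimes k}\succeq0$. Hence $y^*$ satisfies (1), and it satisfies (2) with $\beta^k$ in place of $\beta$. □

### 6.3 Branch-and-bound

At a node of the tree, the variables of a set $F_1$ are fixed to 1 and those of a set $F_0$ to 0. The node bound is the optimum of (1) under these fixings. The tree proves $\alpha(G_\ell)\le7q/8$ if every leaf is infeasible or has bound at most $7q/8$.

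*Proof of Theorem 1(d)* Let $y$ be the solution of Theorem 4, and write $y(U)=\sum_{i\in U}y_{\{i\}}$. Constraints (1) imply $y_{\{i\}}\ge0$ and $y(C)\le1$ for every site $C$. Thus $(1-1/\ell)q\le y(V)\le q$.

Draw $\ell$ vertices independently, with probabilities proportional to $y_{\{i\}}$, and let $T$ be the resulting set. By (6), two given draws are adjacent with probability at most $5M/y(V)\le5/M$. So $T$ is stable with probability at least $1/2$.

If $T$ is stable, its incidence vector belongs to a leaf with $F_1\subseteq T$ and $F_0\cap T=\emptyset$. In the functional $x_U\mapsto y_U$, substitute 1 for the variables of $F_1$, and 0 for those of $F_0$ and of the neighbours of $F_1$. This preserves (1). By (6), it gives a solution at that leaf of value at least $y(V)-y(F_0)-5\ell M$.

This value is at most $7q/8$, so $y(F_0)\ge q/10\ge y(V)/10$ for large $\ell$. For any one leaf with this property, $T$ avoids $F_0$ with probability at most $(9/10)^\ell$. Hence there are at least $\frac12(10/9)^\ell$ leaves. □

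## 7 Conclusions

The experiments of [10,11] showed that linear cuts can improve on the theta bound. Theorem 1 shows that, on suitable graphs, polynomially many cuts improve on polynomially many levels of the Lasserre hierarchy, and by any constant factor. By [21], cuts of bounded Chvátal rank cannot do this. In our construction the advantage comes from reusing cuts: each layer restores inequality (7) exactly, whereas the hierarchy tolerates an error that grows from stage to stage.

We have bounded the number of cuts, but not the work needed to find them in a general graph, and we have not tried to reduce the exponents. Two questions remain open. The first is whether the ratio and the level can both be polynomial in $n$. The second is whether polynomially many lift-and-project or $M(K,K)$ cuts achieve a constant ratio without the cutoff constraint.

## References

1. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. **58**, 295–324 (1993)
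2. Balas, E., Ceria, S., Cornuéjols, G., Pataki, G.: Polyhedral methods for the maximum clique problem. In: Johnson, D.S., Trick, M.A. (eds.) Cliques, Coloring, and Satisfiability. AMS, Providence (1996)
3. Chan, Y.H., Lau, L.C.: On linear and semidefinite programming relaxations for hypergraph matching. Math. Program. **135**, 123–148 (2012)
4. Chvátal, V.: Edmonds polytopes and a hierarchy of combinatorial problems. Discret. Math. **4**, 305–337 (1973)
5. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discret. Appl. Math. **18**, 25–38 (1987)
6. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Proceedings of CCC (2020)
7. Dash, S.: Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. Math. Oper. Res. **30**, 678–700 (2005)
8. Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)
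9. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM **43**, 268–292 (1996)
10. Giandomenico, M., Letchford, A.N., Rossi, F., Smriglio, S.: An application of the Lovász–Schrijver $M(K,K)$ operator to the stable set problem. Math. Program. **120**, 381–401 (2009)
11. Giandomenico, M., Rossi, F., Smriglio, S.: Strong lift-and-project cutting planes for the stable set problem. Math. Program. **141**, 165–192 (2013)
12. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Separations in proof complexity and TFNP. In: Proceedings of FOCS (2022)
13. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
14. Hirsch, E.A., Kojevnikov, A.: Several notes on the power of Gomory–Chvátal cuts. Ann. Pure Appl. Log. **141**, 429–436 (2006)
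15. Katz, J., Trevisan, L.: On the efficiency of local decoding procedures for error-correcting codes. In: Proceedings of STOC (2000)
16. Kurpisz, A., Leppänen, S., Mastrolilli, M.: On the hardest problem formulations for the 0/1 Lasserre hierarchy. Math. Oper. Res. **42**, 135–143 (2017)
17. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. In: Proceedings of IPCO (2001)
18. Laurent, M.: A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. Math. Oper. Res. **28**, 470–496 (2003)
19. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inf. Theory **25**, 1–7 (1979)
20. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
21. Mastrolilli, M.: High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy, and Chvátal–Gomory cuts. SIAM J. Optim. **30** (2020). arXiv:1709.07966
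22. Potechin, A.: Sum of squares bounds for the ordering principle. In: Proceedings of CCC (2020)
23. Raghavendra, P., Steurer, D.: Integrality gaps for strong SDP relaxations of unique games. In: Proceedings of FOCS (2009)
24. Razborov, A.: A new kind of tradeoffs in propositional proof complexity. J. ACM **63**(2) (2016)
25. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proceedings of FOCS (2008)
26. Singh, M., Talwar, K.: Improving integrality gaps via Chvátal–Gomory rounding. In: Proceedings of APPROX (2010)
27. Špalek, R.: A dual polynomial for OR. arXiv:0803.4516 (2008)
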